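# HalfSum: Adaptive online learning without a Burkholder function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ZigZag algorithm attains regret proportional to the empirical Rademacher complexity once it is handed a Burkholder function for the underlying norm. We ask what is possible when the learner is handed only the norm, through an empirical risk minimization (ERM) oracle. Consider norms on $\mathbb R^d$ within a factor $K>1$ of an unknown Hilbert norm, and let $\vartheta=\arccos(1/K)$. With polynomially many oracle calls, the best possible ratio of regret to empirical Rademacher complexity is
$$d^{\,\vartheta/(\pi+\vartheta)}$$
up to logarithmic factors, at every horizon $n\ge d$. We also determine the ratio at all shorter horizons. The optimal algorithm compresses the game into few rounds and then calls the oracle between two fractional summations. In contrast, every Burkholder function that can be evaluated with polynomially many calls has constant at least $d^{\,2\vartheta/(\pi+2\vartheta)}$, up to logarithmic factors. Computing such a function first therefore gives a polynomially weaker guarantee.

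## 1 Introduction

*Online supervised learning* is played in $n$ rounds. In round $t$ the learner sees $x_t\in\mathbb R^d$, announces $\hat y_t\in\mathbb R$, and is charged $\ell(\hat y_t,y_t)$. A norm $\|\cdot\|$ defines the benchmark class $\mathcal F=\{x\mapsto\langle w,x\rangle:\|w\|_\star\le1\}$. The regret and the empirical Rademacher complexity are
$$\mathbf{Reg}=\sum_{t=1}^n\ell(\hat y_t,y_t)-\inf_{f\in\mathcal F}\sum_{t=1}^n\ell(f(x_t),y_t),\qquad \widehat{\mathbf{Rad}}(x_{1:n})=\mathbb E_\epsilon\Big\|\sum_{t=1}^n\epsilon_tx_t\Big\|.$$
Foster, Rakhlin and Sridharan (2017) studied when one can guarantee
$$\mathbf{Reg}\le\mathbf D\cdot\widehat{\mathbf{Rad}}(x_{1:n})\quad\text{for every sequence.}\tag{1}$$
For UMD norms their algorithm ZigZag does so up to logarithmic terms, by querying a *Burkholder function* for the norm.

That function is an additional input. A statistical learner needs only an ERM oracle for $\mathcal F$, and so does an online learner who is told $x_{1:n}$ in advance (Cesa-Bianchi and Shamir, 2011). This suggests three questions.

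- **How small can $\mathbf D$ be if the learner has only an ERM oracle?**
- **How does the answer depend on the geometry of the norm?**
- **Should one use the oracle to compute a Burkholder function?**

We answer them for the norms where a Burkholder function is simplest. Call a norm *$K$-Euclidean* if $|x|_H\le\|x\|\le K|x|_H$ for some Hilbert norm $|\cdot|_H$. Then $K^2(|x|_H^2-|x'|_H^2)$ is a Burkholder function with constant $K$, and a learner who knows $H$ achieves $\mathbf D=O(K)$ by adaptive gradient descent. Our learner knows $K$ but not $H$.

**Theorem 1.** *Fix $K>1$ and let $\alpha=\frac1\pi\arccos\frac1K$. For the $K$-Euclidean norms on $\mathbb R^d$, the following hold up to factors polylogarithmic in $d$ and $n$.*

1. *The best $\mathbf D$ achievable for convex Lipschitz losses with $\mathrm{poly}(d,n)$ oracle calls is $\min\{n^\alpha,\ d^{\alpha/(1+\alpha)}\}$.*
2. *Burkholder functions evaluated with $\mathrm{poly}(d)$ oracle calls cannot have constant below $d^{2\alpha/(1+2\alpha)}$ for all such norms.*

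The precise statements are Theorems 3, 4 and 5. For $n\ge d$ some values are as follows.

| $K$ | $2/\sqrt3$ | $\sqrt2$ | $2$ |
|---|---|---|---|
| Optimal $\mathbf D$ | $d^{1/7}$ | $d^{1/5}$ | $d^{1/4}$ |
| Burkholder constant, at least | $d^{1/4}$ | $d^{1/3}$ | $d^{2/5}$ |

## 2 Background

The loss is convex and $1$-Lipschitz in its first argument. Writing $\ell'_t\in[-1,1]$ for a subgradient at $\hat y_t$, we have
$$\mathbf{Reg}\le\sum_t\hat y_t\ell'_t+\Big\|\sum_t\ell'_tx_t\Big\|.\tag{2}$$
Our upper bounds control the right-hand side.

**The oracle.** On input $z\in\mathbb R^d$ the oracle returns a maximizer $w(z)$ of $\langle w,z\rangle$ over $\|w\|_\star\le1$. This is ERM for the linear loss. It reveals $\|z\|$ and the *duality map* $J(z)=\|z\|\,w(z)$. Learners may be randomized and must work for every tie-breaking rule. A procedure with a budget of $Q$ calls respects that budget whatever replies it receives. Running times count real arithmetic operations, Gaussian samples and standard matrix functions.

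**Definitions.** A function $\mathbf U:\mathbb R^d\times\mathbb R^d\to\mathbb R$ is *Burkholder for* $(\|\cdot\|,p,\mathbf C)$ if

- $\mathbf U(x,x')\ge\|x\|^p-\mathbf C^p\|x'\|^p$,
- $z\mapsto\mathbf U(x+z,x'\pm z)$ is concave for each sign, and
- $\mathbf U(0,0)\le0$.

These conditions force $\mathbf C\ge1$. The regret bound of ZigZag grows at least linearly in $\mathbf C$.

We write $|\cdot|$ for the standard Euclidean norm, $\|\cdot\|_\sigma$ for the spectral norm, and $G$ for a standard Gaussian vector. For $V\succeq0$ let $\gamma(V)=\mathbb E\|V^{1/2}G\|$, which is monotone and subadditive in $V$. Put $\gamma(x_{1:n})=\gamma(\sum_tx_tx_t^\top)$.

The *cotype constant* is the least $\chi$ such that $(\sum_j\|z_j\|^2)^{1/2}\le\chi\,\gamma(z_{1:m})$ always holds. By Maurey and Pisier (1976), $\gamma(x_{1:n})\le C_\chi\widehat{\mathbf{Rad}}(x_{1:n})$, where $C_\chi$ depends only on $\chi$. For $K$-Euclidean norms, the Khintchine–Kahane inequality in $H$ gives $\chi,C_\chi=O(K)$.

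We assume $d\ge3$. The constants $c,C>0$ may change from line to line and may depend on the fixed parameters $K,\kappa,\chi,p$.

## 3 Deriving algorithms: Fractional sums and the Hilbert transform

Given loss vectors $z_1,z_2,\dots$ in a Hilbert space, gradient descent plays $-\eta J(z_1+\dots+z_{t-1})$. For a general norm this rule is a form of follow-the-leader, and it fails because $J$ can jump.

Our remedy is to split the summation into two factors and put $J$ between them. Define $g_k$ by $\sum_{k\ge0}g_k\zeta^k=(1-\zeta)^{-\beta}$, and set
$$p_s=\sum_{j\le s}g_{s-j}z_j,\qquad v_t=\sum_{s<t}g_{t-1-s}J(p_s).\tag{3}$$
When $J$ is linear and $\beta=\frac12$, playing $-\eta v_t$ is gradient descent again. In general $\beta$ must be smaller. How much smaller is governed by the discrete Hilbert transform $(\mathcal Hp)_s=\frac1\pi\sum_{j\ne0}p_{s+j}/j$.

**Definition 1.** The *skew constant* of a norm is the least $\kappa$ such that
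$$\Big|\sum_{s\in\mathbb Z}\langle J(p_s),(\mathcal Hp)_s\rangle\Big|\le\kappa\sum_{s\in\mathbb Z}\|p_s\|^2$$
for all square-summable $(p_s)$ and all choices of the norming functionals.

This is the numerical radius of $\mathcal H$. It is at most the operator norm of $\mathcal H$, which is bounded in terms of the UMD constant (Berkson, Gillespie and Muhly, 1986).

**Proposition 1.** *A $K$-Euclidean norm has skew constant at most $\sqrt{K^2-1}=\tan(\arccos\frac1K)$.*

**Lemma 1.** *Suppose the skew constant is at most $\kappa=\tan\pi\alpha$, where $0<\alpha<\frac12$. Let $L=2+\log m$ and $\beta=(\frac12-\alpha)(1-\frac1L)$. There is $C_1=C_1(\kappa)$ such that for all $z_1,\dots,z_m$ and $\eta>0$,*
$$-\eta\sum_{t=1}^m\langle v_t,z_t\rangle+\Big\|\sum_{t=1}^mz_t\Big\|\le C_1L\Big(\frac{m^{2\alpha}}\eta+\eta\sum_{t=1}^m\|z_t\|^2\Big).$$

So one oracle call per round loses a factor of about $m^\alpha$ over $m$ rounds. The remaining task is to stop this factor from growing with the horizon.

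## 4 Algorithms: Trading rounds for dimensions

We show that, for any norm, a game of any length can be compressed into $O(r)$ rounds at an additive cost of $O(d/r)$ in $\mathbf D$. We work in an approximate version of the $\ell$-position of Figiel and Tomczak-Jaegermann (1979).

**Lemma 2.** *With $\mathrm{poly}(d,1/\delta)$ time and oracle calls one can find, with probability $1-\delta$, linear coordinates in which*
$$\mathbb E\|G\|\le4d\qquad\text{and}\qquad\log\det(I+V)\le2\gamma(V)+2\quad\text{for all }V\succeq0.$$

**Theorem 2 (Compression).** *Consider any norm in the coordinates of Lemma 2. Fix $\Gamma>0$ and an integer $r\ge1$, and let $m=5r$. There is an online procedure that, on seeing $x_t$, outputs a vector $a_t$, a nondecreasing block index $j(t)$, and numbers $\phi_t,\psi_t$. Define*
$$z_j=\sum_{t:\,j(t)=j}\ell'_t\,(x_t-a_t).$$
*With probability $1-\delta$, if $\gamma(x_{1:n})\le\Gamma$, then $j(n)\le m$ and*
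$$\sum_t\phi_t\ell'_t+\Big\|\sum_t\ell'_ta_t\Big\|\le\frac{7\Gamma d}r,\tag{4}$$
$$\sum_t\psi_t\ell'_t+\gamma(z_{1:m})^2\le C\,\Gamma^2\log^2(2r).\tag{5}$$
*The procedure uses $\mathrm{poly}(d,n,r,1/\delta)$ time and oracle calls.*

Inequality (4) disposes of the small components $a_t$. Inequality (5) says that if the block sums have much larger complexity than the original data, then the bets $\psi_t$ have already paid for the excess. We can therefore run (3) on the blocks.

> **Algorithm 1: HalfSum**$(\kappa,\chi,\Gamma)$
>
> Set $\alpha=\frac1\pi\arctan\kappa$, $\ r=\lceil d^{1/(1+\alpha)}\rceil$, $\ m=5r$, $\ L=2+\log m$, and $\eta=m^\alpha/(\chi\Gamma L)$.
>
> At time $t$:
> 1. Obtain $a_t,j(t),\phi_t,\psi_t$ from Theorem 2.
> 2. Compute $v_{j(t)}$ from the completed blocks by (3), with $\beta$ as in Lemma 1.
> 3. Predict $\hat y_t=\phi_t+C_1L\eta\chi^2\,\psi_t-\eta\langle v_{j(t)},x_t-a_t\rangle$.

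We tune $\Gamma$ by doubling, and skip the compression when $n\le d^{1/(1+\alpha)}$.

**Theorem 3.** *Let $\kappa,\chi>0$ and $\alpha=\frac1\pi\arctan\kappa$. There is a learner using $\mathrm{poly}(d,n,1/\delta)$ time and oracle calls with the following guarantee. For every norm with skew constant at most $\kappa$ and cotype constant at most $\chi$, and every adaptive adversary, with probability $1-\delta$,*
$$\mathbf{Reg}\le C\min\big\{n^\alpha,\ d^{\alpha/(1+\alpha)}\big\}\log^2d\cdot\widehat{\mathbf{Rad}}(x_{1:n}).$$
*In particular, this holds for $K$-Euclidean norms with $\alpha=\frac1\pi\arccos\frac1K$.*

**Example 1.** For $1<p\le2$, the spaces $\ell_p$ and the Schatten classes $S_p$ are UMD and have cotype 2. Theorem 3 therefore covers every norm within a constant factor of a subspace of one of them. The learner does not need to know the embedding.

## 5 Lower bounds for regret and for Burkholder functions

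In this section $K>1$ is fixed and $\alpha=\frac1\pi\arccos\frac1K$.

**Theorem 4.** *Let $\ell$ be the absolute loss with labels in $[-1,1]$, and let $\mathbf D\ge1$. Suppose a learner makes at most $Q\ge1$ oracle calls. Suppose it satisfies (1), in expectation or with probability $\frac12$, for every $K$-Euclidean norm and every fixed sequence with $\|x_t\|\le1$. Then*
$$\mathbf D\ge\frac c{\log^2d}\,\min\Big\{n^\alpha,\ \Big(\frac d{\log(dQ)}\Big)^{\alpha/(1+\alpha)}\Big\}.$$

Thus even $\exp(d^{o(1)})$ calls do not improve the exponent of Theorem 3. The exponent for Burkholder functions is strictly larger, even if Monte Carlo evaluation is allowed.

**Theorem 5.** *Fix $p\ge1$. Suppose a randomized procedure makes at most $Q\ge1$ oracle calls per input and has the following property. For every $K$-Euclidean norm and oracle there is a Burkholder function $\mathbf U$ for $(\|\cdot\|,p,\mathbf C)$ such that, on any input $(x,x')$, the procedure returns $\mathbf U(x,x')$ to within $d^{-p-1}(\|x\|+\|x'\|)^p$ with probability $\frac23$. Then*
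$$\mathbf C\ge\frac c{\log^3d}\Big(\frac d{\log(dQ)}\Big)^{2\alpha/(1+2\alpha)}.$$

In particular, a constant $\mathbf C=O(1)$, which always exists, costs $\exp(d/\mathrm{polylog}\,d)$ calls.

Both theorems come from one random norm. Let $x_1,\dots,x_m$ be a uniformly random orthonormal system in $\mathbb R^d$, and let $y_1,\dots,y_m$ be independent uniform signs.

**Proposition 2.** *Let $b\in(0,1]$ and $\nu\in(0,\frac12]$, and suppose*
$$m^{1+\alpha}\le\frac{c\,b\,d}{\log^{3/2}(d)\,\log(dQ/\nu)}.\tag{6}$$
*There is a $K$-Euclidean norm $\|\cdot\|$, determined by $(x_{1:m},y_{1:m})$, with the following properties.*

*(a) We have $\|x_t\|\le C$ for all $t$, and*
$$\Big\|\sum_ty_tx_t\Big\|\ge\frac{c\,m^{1/2+\alpha}}{\log d},\qquad\Big\|\sum_t(-1)^ty_tx_t\Big\|\le C\big(m^{1/2-\alpha}\log d+b\sqrt m\big).$$

*(b) There are norms $N_t$, determined by $(x_{1:t},y_{1:t-1})$, that simulate it in the following sense. Take any procedure that knows $(x_{1:t},y_{1:t-1})$ in round $t$ and makes at most $Q$ calls. In its* simulated run, *round-$t$ calls are answered according to $N_t$. With probability $1-\nu$ this run is identical to the run with the oracle for $\|\cdot\|$. Here all oracles return the maximizer of least Euclidean length.*

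Part (a) explains the gap between the two exponents. Regret compares the sum $\sum_ty_tx_t$ with a *random* change of signs, which gives norm about $\sqrt m$. A Burkholder function must also account for the *alternating* change of signs, which gives a much smaller norm.

## 6 Discussion and further directions

Near Hilbert space, the cost of having only an ERM oracle is a power of the dimension whose exponent varies continuously with $K$. The optimal algorithm uses the UMD property through the Hilbert transform, and only in its analysis.

**Related work.** The benchmark (1) and the Burkholder method in online learning are due to Foster, Rakhlin and Sridharan (2017, 2018). Srebro, Sridharan and Tewari (2011) proved that near-optimal regularizers exist. The closest work is that of Gatmiry, Schneider and Jegelka (2024), who compute such regularizers from oracles in time exponential in $d$. Their lower bound concerns verifying strong convexity, whereas Theorem 4 constrains the regret of every learner. The known guarantees for polynomial-time methods, such as following the perturbed leader (Kalai and Vempala, 2005), lose a power of $d$ that does not shrink with $K$.

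Hazan and Koren (2016) and Attias, Hanneke and Ramaswami (2025) prove ERM lower bounds for abstract classes. Weibel, Gaillard, Koolen and Taylor (2026) determine the Euclidean regret of projection-free learning, where the loss disappears with polynomially many calls. Fishelson and Mohri (2026) use the Hilbert transform in online calibration.

**Sources of the techniques.** Lemma 1 is an algorithmic relative of the estimates for basic sequences by Gurarii and Gurarii (1971) and James (1972). Theorem 2 uses random playout (Cesa-Bianchi and Shamir, 2011; Rakhlin, Shamir and Sridharan, 2012) and the trace-exponential potential (Tropp, 2012; Foster et al., 2018). The weighted norm in Lemma 4 follows Babenko (1948) and Helson and Szegő (1960). Weights with both a pole and a zero appear in Spijker, Tracogna and Welfert (2003). Hiding a chain behind a discounted maximum goes back to Nemirovski (1994), and protecting it with a "wall" to Bubeck, Jiang, Lee, Li and Sidford (2019).

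**Open directions.** We do not know whether the dependence on $\log Q$ in Theorem 4 is sharp when $\log Q$ is a power of $d$. We have no upper bound matching Theorem 5. That theorem also limits only the guarantee certified by a Burkholder function, and says nothing further about the regret ZigZag actually incurs. Finally, the optimal exponents in Example 1 are open for $p<2$.

## Appendix A. Proofs

### A.1 Proofs from Section 3

Write $\|p\|_{(2)}=(\sum_s\|p_s\|^2)^{1/2}$.

**Proof of Proposition 1.** On $\ell_2(\mathbb Z;H)$ the operator $\mathcal H$ is skew-adjoint, and it is a contraction by Hilbert's inequality. Hence $\|p+\tau\mathcal Hp\|_{(2)}\le K\sqrt{1+\tau^2}\,\|p\|_{(2)}$ for real $\tau$. Pairing with $(J(p_s))_s$ gives
$$\|p\|_{(2)}^2+\tau\sum_s\langle J(p_s),(\mathcal Hp)_s\rangle\le K\sqrt{1+\tau^2}\,\|p\|_{(2)}^2.$$
Take $\tau=\pm\sqrt{K^2-1}$. ∎

**Proof of Lemma 1.** Extend $z$ by zero to $\mathbb Z$, and let $g_k=0$ for $k<0$. For $k\ge0$ the numbers $g_k=\prod_{i=1}^k(1-\frac{1-\beta}i)$ decrease and are at most $(k+1)^{\beta-1}$. Since $\beta<\frac12$, both $p$ and $q_s=\sum_{t>s}g_{t-1-s}z_t$ are square-summable. Exchanging sums,
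$$\sum_t\langle v_t,z_t\rangle=\sum_s\langle J(p_s),q_s\rangle.$$

*Expressing $q$ through $p$.* With $\hat z(\theta)=\sum_sz_se^{is\theta}$ we have
$$\hat p=(1-e^{i\theta})^{-\beta}\hat z,\qquad\hat q=e^{-i\theta}(1-e^{-i\theta})^{-\beta}\hat z.$$
Thus $\hat q=e^{-i\theta+i\beta(\theta-\pi)}\hat p$ on $(0,2\pi)$. Computing the Fourier coefficients of this multiplier gives
$$q_s=\frac{\sin\pi\beta}\pi\sum_{j\in\mathbb Z}\frac{p_{s+j}}{j-1+\beta}.$$
The symmetric sum of $1/(j-1+\beta)$ over $j\in\mathbb Z$ equals $\pi\cot\pi\beta$. Therefore
$$q=\cos(\pi\beta)\,p+\sin(\pi\beta)\,\mathcal Hp+E,\qquad E_s=\frac{\sin\pi\beta}\pi\sum_{j\ne0}\Big(\frac1{j-1+\beta}-\frac1j\Big)(p_{s+j}-p_s).$$

The coefficients in $E$ are $O(j^{-2})$. By monotonicity,
$$\sum_k|g_{k+j}-g_k|=2\sum_{0\le k<|j|}g_k\le C|j|^\beta.$$
Young's inequality then gives $\|p_{\cdot+j}-p\|_{(2)}\le C|j|^\beta\|z\|_{(2)}$. Summing over $j$ yields $\|E\|_{(2)}\le C\|z\|_{(2)}$.

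*The gain.* By concavity of the sine,
$$\cos\pi\beta-\kappa\sin\pi\beta=\frac{\cos\pi(\alpha+\beta)}{\cos\pi\alpha}=\frac{\sin(\pi(\frac12-\alpha)/L)}{\sin(\pi(\frac12-\alpha))}\ge\frac1L.$$
Definition 1 now gives
$$\sum_t\langle v_t,z_t\rangle\ge\frac{\|p\|_{(2)}^2}L-C\|p\|_{(2)}\|z\|_{(2)}\ge\frac{\|p\|_{(2)}^2}{2L}-CL\|z\|_{(2)}^2.$$

*The comparator.* We have $\sum_tz_t=\sum_{s=1}^m\tilde g_{m-s}p_s$, where $\tilde g_k=\prod_{i=1}^k(1-\frac\beta i)\le(k+1)^{-\beta}$ are the coefficients of $(1-\zeta)^{\beta-1}$. By Cauchy–Schwarz and $m^{1/L}\le e$,
$$\Big\|\sum_tz_t\Big\|\le Cm^{1/2-\beta}\|p\|_{(2)}\le Cm^\alpha\|p\|_{(2)}\le\frac\eta{2L}\|p\|_{(2)}^2+\frac{CLm^{2\alpha}}\eta.$$
Combine the last two displays. ∎

### A.2 Proofs from Section 4

**Proof of Lemma 2.** The function $F(U)=\mathbb E\|UG\|-\log\det U$ is convex on positive definite matrices and attains its minimum. Suppose $F(U)\le\min F+1$.

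Comparison with $U/2$ gives $\mathbb E\|UG\|\le2d\log2+2\le4d$. Comparison with $(U(I+V)U)^{1/2}$, together with subadditivity of $\gamma$, gives
$$\tfrac12\log\det(I+V)\le\gamma(UVU)+1.\tag{7}$$
These are the two claims in the coordinates $U^{-1}x$.

To find such a $U$, first compute a 2-approximate barycentric spanner of the dual ball with $\mathrm{poly}(d)$ calls (Awerbuch and Kleinberg, 2008). This is a set of $d$ elements of the ball that represent every other element with coefficients in $[-2,2]$. Using them as coordinate functionals, we get $d^{-1/2}|x|\le\|x\|\le2d^{1/2}|x|$.

The exact minimizer satisfies $\mathbb E\|UG\|=d$, so its eigenvalues are at most $2d^{3/2}$. It also satisfies (7) without the $+1$. Taking $V=ee^\top$ for a unit eigenvector $e$ shows that its eigenvalues are at least $1/(6\sqrt d)$.

Run projected stochastic subgradient descent over the matrices with spectrum in this range. The symmetric part of $w(UG)G^\top-U^{-1}$ is an unbiased subgradient with second moment $\mathrm{poly}(d)$. After $\mathrm{poly}(d)/\delta^2$ steps the expected optimality gap is at most $\delta$. Markov's inequality finishes the proof. ∎

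We use the following standard step twice.

**Lemma 3.** *Suppose a potential has the form $\Phi_t=f_t(\ell'_t)$, where $f_t$ is convex, is known before the prediction, and satisfies $\frac12(f_t(1)+f_t(-1))\le\Phi_{t-1}$. Then $\phi_t=\frac12(f_t(-1)-f_t(1))$ gives $\sum_t\phi_t\ell'_t+\Phi_n\le\Phi_0$.*

*Proof.* The convex function $s\mapsto\phi_ts+f_t(s)$ equals $\frac12(f_t(1)+f_t(-1))$ at both ends of $[-1,1]$. So $\phi_t\ell'_t+\Phi_t\le\Phi_{t-1}$, and we sum over $t$. ∎

**Proof of Theorem 2.**

*Splitting the instances.* Let $\lambda=\Gamma/r$, and define
$$V_t=\sum_{s\le t}x_sx_s^\top,\qquad A_t=\lambda^2I+V_t,\qquad\tau_t=x_t^\top A_t^{-1}x_t<1.$$
By Lemma 2,
$$\sum_t\tau_t\le-\sum_t\log(1-\tau_t)=\log\det(I+V_n/\lambda^2)\le2r+2\le4r.$$

Put $a_t=\lambda^2A_t^{-1}x_t$. Let $u_t\in\mathbb R^n$ have entries $u_t(s)=x_s^\top A_t^{-1}x_t$ for $s\le t$ and $0$ for $s>t$. If $X$ is the matrix with columns $x_1,\dots,x_n$, then
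$$x_t=a_t+Xu_t,\qquad|u_t|^2=x_t^\top A_t^{-1}V_tA_t^{-1}x_t\le\tau_t.$$

Consider $o_t=(e_t-u_t,\ a_t/\lambda)\in\mathbb R^n\oplus\mathbb R^d$. For $i\le t$, its inner product with $(e_i,x_i/\lambda)$ is $\mathbf 1\{i=t\}$. Since $a_s=X(e_s-u_s)$, we also have
$$o_s=\sum_{i\le s}(e_s-u_s)(i)\cdot(e_i,x_i/\lambda).$$
So the $o_t$ are orthogonal and $|o_t|^2=1-\tau_t$. Hence $\sum_to_to_t^\top\preceq I$, and the two diagonal blocks of this inequality give
$$\sum_ta_ta_t^\top\preceq\lambda^2I,\qquad\sum_tu_tu_t^\top\preceq4I.\tag{8}$$
For the second bound, note that the matrix with columns $u_t$ differs from $I$ by a contraction.

Close the current block as soon as the sum of $|u_t|^2$ over it reaches $1$. Each block then has sum below $2$, and there are at most $4r+1\le m$ blocks.

*Proof of (4).* By (8), $\Sigma_t=\frac\pi2(\lambda^2I-\sum_{s\le t}a_sa_s^\top)$ is positive semidefinite. Set
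$$\Phi_t=\mathbb E\Big\|\sum_{s\le t}\ell'_sa_s+\Sigma_t^{1/2}G\Big\|.$$
By Jensen's inequality, replacing a uniform sign by a centered Gaussian of variance $\pi/2$ can only increase the mean of a convex function. So Lemma 3 applies. Moreover $\Phi_n\ge\|\sum_t\ell'_ta_t\|$ and $\Phi_0\le6\lambda d$.

We estimate $\phi_t$ by sampling, using the same $G$ in both of its terms. Each sample is bounded by $\|a_t\|=\sqrt{\pi/2}\,\gamma(a_ta_t^\top)\le6\lambda d$. By Hoeffding's inequality, $O(n^2\log(2n/\delta))$ fresh samples per round give accuracy $\lambda d/n$ in all rounds with probability $1-\delta$. This proves (4).

*Proof of (5).* Let $M_t=u_te_{j(t)}^\top\in\mathbb R^{n\times m}$ and $Y=\sum_t\ell'_tM_t$. The $z_j$ are the columns of $XY$. Hence $\sum_jz_jz_j^\top\preceq\|Y\|_\sigma^2V_n$, and
$$\gamma(z_{1:m})\le\|Y\|_\sigma\,\Gamma.\tag{9}$$
Define
$$D_t=\begin{pmatrix}0&M_t\\M_t^\top&0\end{pmatrix},\qquad Z_t=\sum_{s\le t}\big(\ell'_sD_s-\tfrac12D_s^2\big),\qquad\Psi_t=\operatorname{tr}(e^{Z_t}-I).$$
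For symmetric $Z$ and $D$, the map $s\mapsto\operatorname{tr}e^{Z+sD}$ is convex, and $\mathbb E_\epsilon\operatorname{tr}e^{Z+\epsilon D}\le\operatorname{tr}e^{Z+D^2/2}$ (Tropp, 2012, Corollary 3.3 and Lemma 4.3). Applying Lemma 3 to $\Gamma^2\Psi_t/r$ gives numbers $\psi_t$ with
$$\sum_t\psi_t\ell'_t+\Gamma^2\Psi_n/r\le0.\tag{10}$$

By (8) and the block rule, $\sum_tD_t^2\preceq4I$. So the top eigenvalue $\mu$ of $Z_n$ is at least $\|Y\|_\sigma-2$. Also $\operatorname{tr}Z_n=-\sum_t|u_t|^2\ge-4r$. Since $e^s-1-s\ge0$ for all $s$, it follows that
$$\Psi_n\ge e^\mu-1-\mu-4r.$$
For $\mu\ge-2$ we have $(\mu+2)^2\le(e^\mu-1-\mu)/r+C\log^2(2r)$. Indeed, the second term suffices when $\mu\le2\log r+20$, and the first suffices otherwise. Thus $\|Y\|_\sigma^2\le\Psi_n/r+C\log^2(2r)$. With (9) and (10), this gives (5). ∎

**Proof of Theorem 3.** Change coordinates by Lemma 2, and suppose first that $\gamma(x_{1:n})\le\Gamma$. We have
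$$\sum_t\ell'_tx_t=\sum_t\ell'_ta_t+\sum_jz_j,\qquad\sum_j\|z_j\|^2\le\chi^2\gamma(z_{1:m})^2.$$
By (4) and Lemma 1, the right-hand side of (2) for Algorithm 1 is at most
$$\frac{7\Gamma d}r+\frac{C_1Lm^{2\alpha}}\eta+C_1L\eta\chi^2\Big(\gamma(z_{1:m})^2+\sum_t\psi_t\ell'_t\Big).$$
By (5) and the choice of $\eta$ and $r$, this is at most
$$7\Gamma d/r+CL^2m^\alpha\Gamma\le C\,\Gamma\,d^{\alpha/(1+\alpha)}\log^2d.$$
If $n\le d^{1/(1+\alpha)}$, apply Lemma 1 directly with $z_t=\ell'_tx_t$ and $\eta=n^\alpha/(\chi\Gamma)$, predicting $-\eta\langle v_t,x_t\rangle$. This gives $C\,\Gamma n^\alpha\log d$.

It remains to choose $\Gamma$. After seeing $x_t$, compute an estimate $\hat\gamma_t\in[\gamma(V_t),2\gamma(V_t)]$. The Gaussian Khintchine–Kahane inequality gives $\mathbb E\|V^{1/2}G\|^2\le C\gamma(V)^2$. By Chebyshev's inequality, $O(n/\delta)$ fresh samples per round therefore suffice for all rounds with probability $1-\delta$.

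Start with $\Gamma=0$, predicting $0$ while all instances vanish. Whenever $\hat\gamma_t>\Gamma$, set $\Gamma=2\hat\gamma_t$ and restart from round $t$. Every phase satisfies its assumption on $\Gamma$, and the values of $\Gamma$ sum to at most $8\gamma(x_{1:n})\le8C_\chi\widehat{\mathbf{Rad}}(x_{1:n})$. The right-hand side of (2) is subadditive over phases. A union bound, with $\delta$ rescaled, completes the proof. The last sentence of the theorem follows from Proposition 1. ∎

### A.3 Proofs from Section 5

Let $P_s$ be the projection of $\mathbb R^m$ onto its first $s$ coordinates. Let $\mathbf 1=(1,\dots,1)$ and $\boldsymbol\sigma=((-1)^t)_{t\le m}$.

**Lemma 4.** *Let $0<a\le\alpha$ and $0<\varepsilon\le\frac14$. There is a Hilbert norm $H$ on $\mathbb R^m$ with the following properties, where constants depend only on $\alpha$.*

1. *$H(P_su)\le H(u)/\cos\pi a$ for all $s$ and $u$.*
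2. *Changing the sign of one coordinate multiplies $H(u)^2$ by at most $\frac{1+\varepsilon}{1-\varepsilon}$.*
3. *$H(e_t)\le C$ and $H(u)\le Cm^a|u|$.*
4. *$H(\mathbf 1)\ge c\,\varepsilon m^{1/2+a}$ and $H(\boldsymbol\sigma)\le Cm^{1/2-a}/\varepsilon$.*

*Proof.* Choose $\varrho\in(0,1)$ so that $h=(1-\varrho)/\sqrt\varrho$ equals $c\,\varepsilon^2$, for a small $c$. The function
$$\omega(\zeta)=\Big(\frac{1+\zeta}{1-\zeta}\Big)^{2a}\Big(\frac{1+\varrho\zeta}{1-\varrho\zeta}\Big)^{-2a}$$
lies in the Hardy space $H^1$ of the disc, since $2a<1$. On the upper half circle the first fraction has argument $\pi/2$ and the second has argument in $(0,\pi/2)$. By symmetry, $|\arg\omega|\le\pi a$ on the whole circle. For $\zeta=e^{i\theta}$ with $|\theta|\le\pi$, set
$$W=|\omega|=\Big(\frac{1+h^2/|1-\zeta|^2}{1+h^2/|1+\zeta|^2}\Big)^a,\qquad H(u)^2=\int|\hat u|^2\,W.$$
Here $\hat u=\sum_tu_t\zeta^t$, and integrals use normalized arc length. Note that $W(-\zeta)=1/W(\zeta)$.

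(1) Let $u'=P_su$ and $u''=u-u'$. The product $\overline{\hat u'}\hat u''$ has only positive frequencies, so its integral against $\omega$ vanishes. The bound on the argument gives $|W-\omega\cos\pi a|\le W\sin\pi a$. Hence $|\langle u',u''\rangle_H|\le H(u')H(u'')\sin\pi a$, and so $H(u)^2\ge H(u')^2\cos^2\pi a$.

(2) We have
$$\int W=\int W^{-1}\le\int\big(1+h^2/|1-\zeta|^2\big)^a\le1+Ch.$$
Thus $1\le H(e_t)^2\le C$ and $\int(W-1)^2/W\le2Ch\le\varepsilon^2$. If $u_t=0$, then Cauchy–Schwarz gives
$$|\langle u,e_t\rangle_H|=\Big|\int\hat u\,\bar\zeta^t(W-1)\Big|\le\varepsilon H(u)H(e_t).$$
So both values $H(u\pm se_t)^2$ lie within a factor $1\pm\varepsilon$ of $H(u)^2+s^2H(e_t)^2$.

(3) We have $W\le C|\theta|^{-2a}$. On $|\theta|\le1/m$ use $|\hat u|^2\le m|u|^2$. Elsewhere use $W\le Cm^{2a}$ and Parseval's identity.

(4) On $|\theta|\le1/m$ we have $|\hat{\mathbf 1}|\ge cm$ and $W\ge hm^{2a}/2$, which gives the first bound. For the second, $H(\boldsymbol\sigma)^2=\int|\hat{\mathbf 1}|^2/W$ and $|\hat{\mathbf 1}|\le\min\{m,\pi/|\theta|\}$. On $|\theta|\le\pi/2$ we have $1/W\le2|\theta|^{2a}/h$, so this arc contributes at most $Cm^{1-2a}/h$. The rest of the circle contributes at most $4\int W^{-1}\le C$. ∎

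**Proof of Proposition 2.**

*Parameters.* Let $\varepsilon=\min\{\frac14,\frac16\log K\}/\log d$, and define $a$ by $\cos\pi a=e^{3\varepsilon}/K$. Then $\alpha-C\varepsilon\le a<\alpha$. Condition (6) implies $m\le d/2$, so $c\,m^\alpha\le m^a\le m^\alpha$.

Take $H$ from Lemma 4, and choose $\Lambda=Cm^{2a}/\varepsilon$ so that $H(u)^2\le\varepsilon\Lambda|u|^2$. Put
$$\rho_s=e^{-\varepsilon s/m},\qquad\xi^2=\frac{4\log(4dQ/\nu)}d,\qquad R^2=\frac{\varepsilon b^2}{m\xi^2}.$$
If the constant in (6) is small enough, then
$$\frac{\Lambda\xi^2}{R^2}=\frac{Cm^{1+2a}\xi^4}{\varepsilon^2b^2}\le\frac\varepsilon m.\tag{11}$$

*The chain.* For $1\le s\le m$ define
$$M_s(u)^2=\max_\pm\ \sup_{u':\,P_su'=0}\Big[H(P_{s-1}u\pm u_se_s+u')^2-\Lambda|u'|^2\Big].$$
Using $H(v+u')^2\le H(v)^2/(1-\varepsilon)+H(u')^2/\varepsilon$ and Lemma 4(2), we obtain
$$H(P_su)^2\le M_s(u)^2\le\frac{1+\varepsilon}{(1-\varepsilon)^2}H(P_su)^2\le e^{4\varepsilon}H(P_su)^2.\tag{12}$$
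The function $M_s^2$ is convex, even and 2-homogeneous, so $M_s$ is a seminorm. It depends only on $u_1,\dots,u_{s-1}$ and $|u_s|$. For $s>t$, every vector admitted in the definition of $M_s$ is also admitted in that of $M_t$. Comparing the penalties gives
$$M_s(u)^2\le M_t(u)^2+\Lambda\sum_{t<j\le s}u_j^2.\tag{13}$$

*The wall.* Let
$$T_s(v)=\frac{|v|^2}{R^2}+\frac1{b^2}\sum_{j\le s}\langle x_j,v\rangle^2.$$
Let $B_t$ be the norm dual to $v\mapsto\max_{0\le s\le t}\sqrt{\rho_sT_s(v)}$, and let $B=B_m$. We record three facts.

- We have $B\le B_t$. For $z\ne0$, the norming functional $v_t(z)$ of $z$ in $B_t$ is unique and continuous in $z$, because the dual ball is strictly convex.
- Let $z^\perp$ be the component of $z$ orthogonal to $x_1,\dots,x_t$. Testing against $Rz^\perp/|z^\perp|$ gives $B_t(z)\ge R|z^\perp|$.
- Let $B_\circ$ be the Hilbert norm dual to $\sqrt{T_m}$. Then $B_\circ^2\le B^2\le e^\varepsilon B_\circ^2$ and $B_\circ(\sum_ju_jx_j)\le b|u|$.

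*The norm.* With $u(z)=(y_j\langle x_j,z\rangle)_{j\le m}$, define
$$N_t(z)^2=\max_{1\le s\le t}\rho_s\big(M_s(u(z))^2+B_t(z)^2\big),\qquad\|z\|=N_m(z).$$
Since $M_t$ is even in its $t$-th coordinate, $N_t$ is determined by $(x_{1:t},y_{1:t-1})$.

Let $E(z)=H(u(z))^2+B_\circ(z)^2$, a positive definite quadratic form. By (12) and Lemma 4(1),
$$e^{-\varepsilon}E(z)\le\|z\|^2\le\frac{e^{4\varepsilon}}{\cos^2\pi a}E(z)=K^2e^{-2\varepsilon}E(z).$$
So the norm is $K$-Euclidean. The map $u$ sends $x_t$, $\sum_ty_tx_t$ and $\sum_t(-1)^ty_tx_t$ to $y_te_t$, $\mathbf 1$ and $\boldsymbol\sigma$. Part (a) now follows from Lemma 4(3), Lemma 4(4) and the bound on $B_\circ$.

*Hiding the future.* Call a round-$t$ query $z\ne0$ *good* if, for all $j>t$,
$$|\langle x_j,v_t(z)\rangle|<\xi|v_t(z)|\qquad\text{and}\qquad|\langle x_j,z\rangle|<\xi B_t(z)/R.$$
We claim that $\|z\|=N_t(z)$ for good $z$. Write $v=v_t(z)$. For $s>t$, the first condition and the definition of $R$ give
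$$T_s(v)\le T_t(v)\big(1+(s-t)\varepsilon/m\big)\le T_t(v)\,\rho_t/\rho_s.$$
So $v$ lies in the dual ball of $B$, and hence $B(z)=B_t(z)$. The second condition, together with (11) and (13), gives
$$M_s(u(z))^2+B(z)^2\le\big(M_t(u(z))^2+B(z)^2\big)\big(1+(s-t)\varepsilon/m\big).$$
Thus no index $s>t$ increases the maximum defining $\|z\|$, which proves the claim.

Goodness is an open condition, so the two norms agree on a neighborhood of a good $z$. They have the same subdifferential at $z$, and the two oracles give the same reply. At $z=0$ both reply $0$.

In the simulated run, a round-$t$ query is a function of $(x_{1:t},y_{1:t-1})$ and the procedure's random bits. Given these, each $x_j$ with $j>t$ is uniform on the unit sphere of $\{x_1,\dots,x_t\}^\perp$, a space of dimension at least $d/2$. By the spherical cap bound and $B_t(z)\ge R|z^\perp|$, each of the two conditions fails with probability at most $2e^{-d\xi^2/4}$.

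Hence all nonzero queries of the simulated run are good, except with probability $4mQe^{-d\xi^2/4}\le\nu$. On that event the two runs agree, by induction over the calls. ∎

**Proof of Theorem 4.** Take $b=1$ and $\nu=1/(8d)$. Let $m\le n$ be the largest integer satisfying (6). If no such $m\ge1$ exists, the claim follows from $\mathbf D\ge1$.

Let $C_0$ be the bound on $\|x_t\|$ in Proposition 2. Present $(x_t/C_0,y_t)$ for $t\le m$, and $(0,0)$ afterwards. The instances lie in the unit ball of a $K$-Euclidean norm, so $\widehat{\mathbf{Rad}}\le K\sqrt m$.

Let $\bar y_t$ be $\hat y_t$ clipped to $[-1,1]$. Since $|s-y|=1-sy$ for $|s|\le1$ and $y=\pm1$,
$$\mathbf{Reg}\ge\frac1{C_0}\Big\|\sum_{t\le m}y_tx_t\Big\|-\sum_{t\le m}y_t\bar y_t\ge\frac{c\,m^{1/2+\alpha}}{\log d}-\sum_{t\le m}y_t\bar y_t.$$
In the simulated run the last sum is a martingale with increments in $[-1,1]$. By Azuma's inequality and Proposition 2(b), in the true run it is at most $3\sqrt m$ with probability at least $\frac34$. Its expectation in the true run is at most $2m\nu\le1$.

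Averaging the learner's guarantee over the random instance therefore gives, under either hypothesis,
$$K\mathbf D+3\ge c\,m^\alpha/\log d.$$
Substitute the value of $m$, and use $\mathbf D\ge1$ and $\alpha/(1+\alpha)\le\frac13$. ∎

**Proof of Theorem 5.** Let $\nu=d^{-p}/20$. Let $m$ be the largest integer with
$$m^{1+2\alpha}\le\frac{c\,d}{\log^{3/2}(d)\log(dQ)},$$
and let $b=m^{-\alpha}$. If $m=0$, the claim follows from $\mathbf C\ge1$. For small $c$, condition (6) holds with the budget $O(mQ\log(m/\nu))$ used below.

Put $S_t=\sum_{s\le t}y_sx_s$ and $S'_t=\sum_{s\le t}(-1)^sy_sx_s$. By Proposition 2(a),
$$\|S_m\|\ge A:=\frac{c\,m^{1/2+\alpha}}{\log d},\qquad\|S'_m\|\le A':=Cm^{1/2-\alpha}\log d,$$
where we may take $A'\ge1$. Since $2\alpha/(1+2\alpha)\le\frac12$, it suffices to show $\mathbf C>A/(2A')$. Suppose instead that $A\ge2\mathbf CA'$. In particular $A\ge2\mathbf C\ge2$.

In round $t$, compute estimates $U_t^\pm$ of
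$$\mathbf U\big(S_{t-1}\pm x_t,\ S'_{t-1}\pm(-1)^tx_t\big),$$
each as the median of $O(\log(m/\nu))$ runs of the procedure. When $y_t$ is revealed, set $U_t=U_t^{y_t}$. Let $U_0=0$.

For small $c$, the norms of the two arguments sum to at most $d$, and $12m\le d$. So in the true run, with probability $1-\nu$, all estimates have error at most $\Delta=1/(12m)$. On this event the Burkholder properties give, for every $t$,
$$\tfrac12(U_t^++U_t^-)\le U_{t-1}+2\Delta,\qquad U_t^\pm\ge-(\mathbf Cd)^p-\Delta,\tag{14}$$
and also
$$U_m-2m\Delta\ge A^p-(\mathbf CA')^p-\tfrac14\ge A^p/4.$$

Now consider the process $U_t-2t\Delta$ in the simulated run, frozen just before the first round in which (14) fails. Whether (14) holds is decided before $y_t$ is seen, and $y_t$ is an independent uniform sign. So the frozen process is a supermartingale started at $0$, and it is bounded below by $-2(Ad)^p$.

With probability at least $1-2\nu$, the two runs agree and all estimates are accurate. The process then ends at $A^p/4$ or more. Taking expectations gives $(1-2\nu)/4\le4\nu d^p=\frac15$, which is false. ∎
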